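# Memory and Epoch Trade-offs for Private Stochastic Expectation Propagation with Public Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private stochastic expectation propagation (DP-SEP) visits one datapoint at a time in random order, stores nothing about individual datapoints, and protects its whole sequence of updates. Its published analysis covers a single update, whose KL cost is reported to scale as $1/N$. We ask how accurate a complete run of *any* algorithm with these three features can be. We consider the conjugate model for a Gaussian mean with data in $[0,1]^d$, fixed $d$ and $\epsilon\le1$, and $N^{-O(1)}\le\delta\le1/4$. The error is the worst-case expected KL divergence from the exact posterior.

For one epoch in which each update reads $S$ bits of shared state, the optimal error is $(NS^{2/d})^{-2/(d+2)}$ up to logarithmic factors. This holds for $S$ up to $N^{1/4}$ when $d=1$, and up to nearly $N$ otherwise. So reaching $1/N$ for a scalar mean in one epoch takes about $N^{1/4}$ bits. For a fixed number $T$ of epochs whose updates read no state, as is the case for DP-SEP in this model, the optimal error is $N^{-1+(d/(d+2))^T}$ up to a logarithmic factor. Both lower bounds allow arbitrary noise and arbitrary post-processing.

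## 1 Introduction

Expectation propagation (EP) approximates a posterior with one factor per datapoint (Minka, 2001). Stochastic EP (SEP) ties these factors together, so its memory does not grow with the number $N$ of datapoints (Li et al., 2015). This also makes SEP suitable for federated learning with clients that keep no state (Guo et al., 2023).

Vinaroz and Park (2022) privatize SEP by clipping and perturbing each update. They bound the KL divergence between one private and one non-private update, and conclude that it scales with $1/N$. They point out that the analysis does not extend to later updates.

The rate $1/N$ is a natural target for a complete run. A trusted curator attains it for a Gaussian mean by perturbing the sufficient statistic once, as in Foulds et al. (2016). One might hope that a better noise distribution, step size or post-processing would let DP-SEP attain it too. We show that no such change suffices within a fixed number of epochs, and we determine the best exponent.

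Our contributions, all for a Gaussian mean with bounded data in fixed dimension, are as follows.

- We determine, up to logarithmic factors, the trade-off between shared memory and accuracy in one epoch (Thm. 4.1). With $N^{o(1)}$ bits, the best error is $N^{-2/(d+2)+o(1)}$.
- We determine the trade-off between epochs and accuracy when updates read no state (Thm. 4.2). Error $\log^2(N)/N$ then takes $(1+o(1))\log\log N/\log(1+2/d)$ epochs.
- The second result shows that the recursive summation protocol of Balle et al. (2020) has the optimal exponent among protocols with independently randomized, separately shuffled messages.

Sec. 2 defines the class of algorithms. Sec. 3 gives the algorithms that attain our bounds, and Sec. 4 states the bounds. Sec. 5 discusses related work. The longer proofs are in the Appendix.

## 2 Background

### 2.1 Stochastic EP

SEP maintains $q(\theta)\propto p_0(\theta)f(\theta)^N$. At each step it forms the cavity $q/f$ and multiplies it by the likelihood of one datapoint $x_n$. Moment matching gives an intermediate factor $f_n$, and $f$ is moved towards $f_n$.

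We use the model $\theta\sim\mathcal N(0,I_d)$, $x_n\mid\theta\sim\mathcal N(\theta,I_d)$, on datasets $\mathcal D\in([0,1]^d)^N$. The posterior is
$$q_{\mathcal D}=\mathcal N\Big(\frac{\eta}{N+1},\frac{I_d}{N+1}\Big),\qquad \eta=\sum_{n=1}^Nx_n .$$
Moment matching is exact here, so $q_{\mathcal D}$ is also the fixed point of EP and of the averaged SEP update. Replacing $\eta$ by an estimate $\hat\eta$ gives a Gaussian $\hat q$ with
$$D_{\rm kl}[q_{\mathcal D}\|\hat q]=\frac{\|\hat\eta-\eta\|^2}{2(N+1)}.\tag{1}$$

### 2.2 Differential privacy

Two distributions $P,P'$ are $(\epsilon,\delta)$-close if $P(E)\le e^\epsilon P'(E)+\delta$ for every event $E$, and the same holds with $P,P'$ exchanged. A mechanism is $(\epsilon,\delta)$-DP if its outputs on any two datasets that differ in one entry are $(\epsilon,\delta)$-close (Dwork and Roth, 2014).

Throughout, $d\ge1$, $\epsilon\in(0,1]$ and $c_0>0$ are fixed, $N^{-c_0}\le\delta\le1/4$, and $N$ is sufficiently large. Constants $c,C$ may depend on $d,\epsilon,c_0$. A tilde hides powers of $\log N$. We write
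$$\alpha=d/(d+2).$$

### 2.3 Algorithms with public updates

**Definition 2.1.** A *$(T,S)$-algorithm* makes $T$ passes over the data, each in a fresh, secret, uniformly random order. At step $i$ of epoch $t$, the visited datapoint $x$ produces a message
$$Y_{t,i}\sim R_{t,i}(\cdot\mid Z_{t,i},x)$$
with fresh randomness. The state $Z_{t,i}\in\{0,1\}^S$ is a function of the earlier messages. The kernels $R_{t,i}$ and message spaces are arbitrary. The output $\hat q$ is any distribution computed from the transcript $Y$ of all messages. The algorithm is *private* if $Y$ is $(\epsilon,\delta)$-DP.

The state plays the role of the cavity: it is what an update knows about the past. The final computation may use unlimited memory.

DP-SEP has this form. In the notation of its authors, each step releases
$$\tfrac\gamma N\big(\theta_{f_n}+2C\sigma\xi\big)+\big(N-\tfrac\gamma N\big)\theta_f+\theta_0,\qquad \xi\sim\mathcal N(0,I),$$
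and its privacy analysis composes over all these releases. Since $\theta_f$ is determined by earlier releases, this is equivalent to sending $\theta_{f_n}+2C\sigma\xi$. In our model the clipped parameter $\theta_{f_n}$ depends only on $x_n$. Hence DP-SEP with reshuffled epochs is a $(T,0)$-algorithm.

## 3 Our algorithms

### 3.1 Outline of the one-epoch algorithm

Randomized response on a fine grid hides a datapoint among false reports, which we call *decoys*. A decoy that lands far from its sender causes a large error. We use the memory to learn where the data lie, so that most decoys can be sent by nearby datapoints.

**The tree.** Choose $H$ with $2\le2^H\le N$, and set
$$F=\lceil\alpha\log_2(N4^{H/d})\rceil+1\ge H+1.$$
Halve the cube repeatedly, cycling through the coordinates, and assign boundary points to one side. A box $v$ obtained by $h$ halvings has *depth* $h$, centre $c_v$ and longest side $r_v=2^{-\lfloor h/d\rfloor}$. A node of depth $h<H$ has its two halves as children. A node of depth $H$ has its $2^{F-H}$ sub-boxes of depth $F$ as children. We denote the number of children by $k_v$ or $k_h$.

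**The messages.** Box $v$ owns $2d$ symbols $(v,\pm e_i)$, with *values* $c_v\pm2dr_ve_i$. For $\|z-c_v\|_\infty\le r_v$, let $Q_v(z)$ choose $(v,\pm e_i)$ with probability
$$\frac1{2d}\Big(1\pm\frac{(z-c_v)_i}{2r_v}\Big).$$
Its mean value is $z$.

A datapoint $x\in v$ sends a *decoy at $v$* by tossing a fair coin. On heads it sends a uniform symbol of a uniform child of $v$. On tails it sends $Q_v(2x-c_v)$. The mean value is $\frac12c_v+\frac12(2x-c_v)=x$. Let $B_v$ be the set of symbols of $v$ and its children. A decoy at $v$ gives every symbol in $B_v$ probability at least $1/(4dk_v)$.

**The batches.** For a large constant $C$, set
$$\lambda=\lceil CH^2\log(N/\delta)\rceil,\qquad K=250(H+1)\lambda,\qquad n_0=2K.$$
Divide the epoch into consecutive batches $j=0,\dots,J$. Their sizes are $n_j=2^jn_0$, except that the last has size $n_J\in[2^Jn_0,3\cdot2^Jn_0)$.

> **Algorithm 1**
>
> 1. Set $W_0(\text{root})=n_0$, and $W_0(v)=0$ at all other nodes.
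> 2. For each batch $j=0,\dots,J$, perform Steps 3–5.
> 3. Call a node $v$ of depth at most $H$ *active* if $W_j(v)\ge Kk_v$.
> 4. Each datapoint $x$ of the batch sends one message. For each active $v\ni x$, this is a decoy at $v$ with probability $\pi_v=\lambda k_v/W_j(v)$. With the remaining probability it is the *plain* message $Q_u(x)$, where $u\ni x$ is a child of the deepest active node containing $x$.
> 5. For $v$ of depth at most $H$, let $W_{j+1}(v)$ count the messages of this batch owned by $v$ or its descendants.
> 6. Return the sum $\hat\eta$ of the values of all messages.

The root is always active, and ancestors of active nodes are active. The decoy probabilities of a datapoint sum to at most $(H+1)\lambda/K<1/2$. The counters and the running sum take $O(2^H\log N)$ bits and can be updated online.

Let $N_j(v)$ be the number of datapoints of batch $j$ in $v$.

**Proposition 1.** *For every dataset, with probability at least $1-\delta/N$, every node $v$ that is active in a batch $j$ satisfies*
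$$W_j(v)/5\le N_j(v)\le110\,W_j(v).\tag{2}$$
*Moreover, $\mathbb E\|\hat\eta-\eta\|^2=\tilde O\big(1+N(N4^{H/d})^{-2/(d+2)}\big)$.*

The proof is in Appendix A.

### 3.2 Privacy analysis

**Proposition 2.** *Algorithm 1 is private.*

*Proof.* Let two datasets differ in datapoint 1. Condition on the partition into batches, with datapoint 1 in batch $j$, and on the messages before that batch. These have the same law under both datasets. Outside an event of probability $\delta/2$, (2) holds in batch $j$ for the first dataset.

The batch is in uniform order and uses one kernel. The rest of the transcript is therefore the same post-processing of the batch's histogram under both datasets. Let $X$ be that histogram with datapoint 1 omitted.

Take an active $v$ and distinct symbols $a,b\in B_v$, and put $W=W_j(v)$. At least $W/6$ other datapoints of the batch lie in $v$. Each sends each of $a,b$ with probability at least $\lambda/(4dW)$. We may therefore regard each as choosing between $a$ and $b$ by a fair coin with probability $\lambda/(2dW)$. The number $M$ that do so is at least $\lambda/(24d)$, except with probability $e^{-c\lambda}$.

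Condition on who they are and on all other messages. Comparing $X+\mathbf 1_a$ with $X+\mathbf 1_b$ now means comparing $\mathrm{Bin}(M,\frac12)+1$ with $\mathrm{Bin}(M,\frac12)$. Their likelihood ratio at $s$ is $s/(M-s+1)$. By Hoeffding's inequality, the two histograms are $(\epsilon',\delta')$-close with
$$\epsilon'=\epsilon/(2H+1),\qquad \delta'=2e^{-c\lambda\epsilon'^2}.$$

Every possible message lies in $B_v$ for some active $v$, and $B_v$ intersects the corresponding set of the parent of $v$. So any two possible messages $a,b$ are joined by a chain of at most $2H+1$ such comparisons. Hence $X+\mathbf 1_a$ and $X+\mathbf 1_b$ are $(\epsilon,(2H+1)e\delta')$-close. The second parameter is at most $\delta/2$ by the choice of $\lambda$. Averaging over the message of datapoint 1, which is independent of $X$, finishes the proof. ∎

### 3.3 Several epochs without state

Here we send one digit of each datapoint per epoch. This is the recursive protocol of Balle et al. (2020), with bases chosen for dimension $d$. We use the identity
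$$\frac2d\sum_{l=0}^{j-1}\alpha^{T-l}=\alpha^{T-j}-\alpha^T.\tag{3}$$

**Proposition 3.** *For $T\le\log N$, there is a private $(T,0)$-algorithm with $\mathbb E\|\hat\eta-\eta\|^2\le CT^3N^{\alpha^T}\log N$.*

*Proof.* Let $b_t=\lceil N^{\alpha^{T-t+1}/d}\rceil$ and $r_t=1/(b_1\cdots b_t)$, with $r_0=1$. Expand $x=\sum_tr_ta_t$, where $a_t\in\{0,\dots,b_t\}^d$ for $t<T$ and $a_T\in[0,b_T]^d$. Round $a_T$ to integers without bias. In epoch $t$, send $a_t$, replaced by a uniform digit with probability $g_t$.

By Theorem 3.1 of Balle et al. (2019), shuffled randomized response on $k$ symbols is $(\epsilon',\delta')$-DP for $\epsilon'\le1$ when the replacement probability is
$$\max\Big\{\frac{14k\log(2/\delta')}{(N-1)\epsilon'^2},\ \frac{27k}{(N-1)\epsilon'}\Big\}<1.$$
Take $k=(b_t+1)^d$ and $(\epsilon',\delta')=(\epsilon/T,\delta/T)$. Composition gives privacy. We have $g_t=O(T^2b_t^d\log(N)/N)$, which is at most $1/2$.

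After debiasing, epoch $t$ contributes variance $O(Ng_tr_{t-1}^2)$, and rounding contributes $O(Nr_T^2)$. By (3), both $b_t^dr_{t-1}^2$ and $Nr_T^2$ are $O(N^{\alpha^T})$. ∎

## 4 Quantitative analysis: effect of memory and epochs

**Definition 4.1.** The optimal error is
$$\mathcal R(T,S)=\inf\ \sup_{\mathcal D}\ \mathbb E\,D_{\rm kl}[q_{\mathcal D}\|\hat q],$$
where the infimum is over private $(T,S)$-algorithms.

**Theorem 4.1 (Memory–accuracy trade-off in one epoch).** *Let $1\le S\le N^{1/4}$ if $d=1$, and $1\le S\le N/\log^4N$ if $d\ge2$. Then*
$$\mathcal R(1,S)=\tilde\Theta\Big(\big(NS^{2/d}\big)^{-2/(d+2)}\Big).$$

**Theorem 4.2 (Epoch–accuracy trade-off without state).** *For $1\le T\le\frac14\log_2N$,*
$$(2T)^{-CT}N^{-1+\alpha^T}\ \le\ \mathcal R(T,0)\ \le\ CT^3N^{-1+\alpha^T}\log N.$$
*Consequently, the least $T$ with $\mathcal R(T,0)\le\log^2(N)/N$ is $(1+o(1))\log\log N/\log(1+2/d)$.*

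The upper bounds follow from (1) and Sec. 3. For Thm. 4.1, take $2^H$ of order $S/\log N$ in Algorithm 1, or use Prop. 3 with $T=1$ if $S=O(\log N)$. The lower bounds are proved in Appendices B–D, and we sketch them here.

For Thm. 4.1, we cluster the data around more random centres than the state can remember, with outliers at every scale. An accurate algorithm must resolve every scale near these centres. Since its state says little about where they are, it must resolve every scale at most other locations too. Its messages then reveal isolated datapoints, which contradicts privacy.

For Thm. 4.2, we sort the epochs by how much a message reveals about its sender. The less informative epochs leave a datapoint uncertain even if we disclose who sent what. In the more informative epochs, privacy forces other datapoints to imitate its messages, and the imitations of different datapoints rarely overlap. This produces many independent ambiguities.

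The table gives the exponent $s$ in the optimal error $\tilde\Theta(N^{-s})$.

| $d$ | $T=1$, $S=0$ | $T=1$, $S=N^{1/4}$ | $T=2$, $S=0$ | $T=3$, $S=0$ |
|---|---|---|---|---|
| 1 | 2/3 | 1 | 8/9 | 26/27 |
| 2 | 1/2 | 5/8 | 3/4 | 7/8 |
| 4 | 1/3 | 3/8 | 5/9 | 19/27 |

**Relation to the one-step analysis.** Vinaroz and Park compare two single updates from a common starting point. We compare a complete private run with the posterior it is meant to find. Our results do not contradict theirs, but they rule out a $1/N$ guarantee of the second kind for any fixed number of DP-SEP epochs.

**Local state would help.** Suppose each datapoint could keep a private record between epochs, as it keeps a local factor in EP. It could then send additive secret shares, one per epoch. The split-and-mix protocol of Balle et al. (2020), applied to each coordinate, gives error $O(1/N)$ with a constant number of shares. By Thm. 4.2, this is impossible when neither local nor shared state is available.

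**Scope.** The lower bounds concern single-datapoint updates whose whole transcript is protected. They do not apply when a trusted party hides the intermediate states or aggregates a minibatch before adding noise.

## 5 Related Work

The closest results concern summation in the shuffle model. For one fixed randomizer and one message per user, Balle et al. (2019) prove that the optimal squared error has order $N^{1/3}$ when $d=1$. Asi et al. (2024) obtain $N^{d/(d+2)}$ in dimension $d$. These give the exponent at the common corner $T=1$, $S=0$ of our theorems. Randomizers that depend on earlier messages appear in the amplification results of Erlingsson et al. (2019) and Feldman et al. (2021). We know of no published lower bound for summation in that model as a function of memory.

For several messages, Balle et al. (2020) give the recursive upper bound in dimension one. Asi et al. (2024) show that unbiased protocols with optimal error need $\Omega(\min(N\epsilon^2,d)/\log N)$ messages. That bound allows correlated messages, but gives no restriction in fixed dimension. Ertan and van Dijk (2026) bound the Gaussian noise needed by shuffled DP-SGD, whereas we allow arbitrary kernels. Epasto et al. (2026) prove space lower bounds for private streaming problems such as distinct counting. Our memory bound concerns a public state, for a task that a trusted curator solves with $O(\log N)$ bits.

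We borrow several ideas. Decoys are the privacy blanket of Balle et al. (2019), and the labels of Appendix D are related to the clones of Feldman et al. (2021). Contradicting privacy with a short list of candidates follows Asi et al. (2024). Adaptive private partitions appear in PrivTree (Zhang et al., 2016). Averaging mutual information over independent coordinates is standard in communication complexity.

## 6 Conclusions and future work

For a Gaussian mean with bounded data, we have determined the best exponent for SEP-type algorithms with public updates in two regimes: one epoch with bounded shared memory, and several epochs without state. The rate $1/N$ needs polynomial memory in the first regime and a growing number of epochs in the second.

We have not determined $\mathcal R(T,S)$ when $T\ge2$ and $S>0$. In particular, we do not know whether polylogarithmic shared memory changes the exponent in Thm. 4.2. Our logarithmic factors are not optimized, and we make no claim that Algorithm 1 is practical.

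# Appendix

## A Proof of Prop. 1

Let $p_v$ be the fraction of the dataset in $v$. We apply Chernoff bounds, which also hold for sampling without replacement, and a union bound. There is $L=O(\log(N/\delta))$, with $L\le\lambda$, such that the following hold with probability at least $1-\delta/N$ for all batches and all nodes of depth at most $H$:

- $n_jp_v/2-L\le N_j(v)\le2n_jp_v+L$.
- At least $N_j(v)/4-L$ datapoints of the batch in $v$ send plain messages.
- If $v$ is active, at most $2\pi_vN_j(v)+L$ decoys are sent at $v$.

We work on this event.

**The counters.** We prove (2) by induction on $j$. It holds at the root, because $n_j/n_{j-1}\in[2,6]$, and only the root is active in batch 0.

Let $j\ge1$ and let $v$ be another node. If its parent was inactive in batch $j-1$, then $W_j(v)=0$. Otherwise, $W_j(v)$ counts every plain message sent from $v$. The only counted messages sent from outside $v$ are decoys at its parent, and by induction there are at most $440\lambda+L$ of these. Therefore
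$$n_{j-1}p_v/8-2L\le W_j(v)\le2n_{j-1}p_v+K.\tag{4}$$
If $v$ is active, then $W_j(v)\ge2K\ge1000L$, so (4) gives $W_j(v)/4\le n_{j-1}p_v\le9W_j(v)$. The first item now gives (2).

**Inactive nodes.** Let $\mu_j(h)$ be $2^jn_0$ times the fraction of the dataset in nodes of depth $h$ that are inactive in batch $j$. Such a node either had an inactive parent in batch $j-1$, or satisfies $n_{j-1}p_v\le9Kk_h$ by (4). Hence
$$\mu_j(h)\le2\mu_{j-1}(h-1)+18Kk_h2^h,\qquad \mu_j(0)=0,\qquad \mu_0(h)\le n_0.$$
Since $k_h$ is nondecreasing, $\mu_j(h)\le2^h(n_0+18Kk_hh)$. These nodes therefore contain at most $6\mu_j(h)+2^hL=\tilde O(k_h2^h)$ datapoints of the batch.

**The error.** Given the order and the earlier messages, each value is unbiased. So the mean squared error is the expected sum of the conditional variances. A decoy at depth $h$, or a plain message owned by a box of depth $h$, has squared error $O(4^{-h/d})$.

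By (2), the decoy probabilities at depth $h$ sum to $O(\lambda k_h2^h)$ over a batch. Plain messages of depth $h\le H$ come from inactive nodes, and all other plain messages have depth $F$. Summing over the $O(\log N)$ batches gives
$$\tilde O\Big(\sum_{h\le H}k_h2^h4^{-h/d}+N4^{-F/d}\Big)=\tilde O\big(1+2^F4^{-H/d}+N4^{-F/d}\big).$$
The exceptional event contributes $O(N)\cdot\delta/N$. Substituting $F$ completes the proof. ∎

## B From conditional variance to KL divergence

**Lemma B.1.** *Let the dataset be random, and let $G$ be information that includes the transcript. Suppose that, given $G$, $\eta$ is a sum of $N$ independent vectors in $[0,1]^d$. Put $V=\mathbb E\|\eta-\mathbb E[\eta\mid G]\|^2$. Then every output $\hat q$ satisfies*
$$\mathbb E\,D_{\rm kl}[q_{\mathcal D}\|\hat q]\ge\frac{V}{8(d+1)(N+1)}.$$

*Proof.* Condition on $G$. Let $\eta'$ be an independent copy of $\eta$, and let $s=\|\eta-\eta'\|^2/(8(N+1))$. The corresponding posteriors satisfy $\int(\sqrt q-\sqrt{q'})^2=2(1-e^{-s})$. KL divergence dominates this squared Hellinger distance. The triangle inequality through $\hat q$, followed by Cauchy–Schwarz, gives
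$$4\,\mathbb E D_{\rm kl}[q_{\mathcal D}\|\hat q]\ge2\,\mathbb E\frac s{1+s}\ge\frac{2(\mathbb Es)^2}{\mathbb Es+\mathbb Es^2}.$$
The difference $\Delta=\eta-\eta'$ is a sum of $N$ independent centred vectors of squared norm at most $d$. Hence
$$\mathbb E\|\Delta\|^4\le d\,\mathbb E\|\Delta\|^2+3(\mathbb E\|\Delta\|^2)^2\le d(3N+1)\mathbb E\|\Delta\|^2,$$
and so $\mathbb Es^2\le d\,\mathbb Es$. The average of $\mathbb Es$ over $G$ is $V/(4(N+1))$, which proves the lemma. ∎

The priors below have finite support, so all kernels have densities with respect to suitable dominating measures.

## C Proof of the lower bound in Thm. 4.1

Let $\ell=\lceil\log_2N\rceil$. Let $m=2^H$ be the least power of two that is at least $50\ell^2S$. Let $F$ be the largest integer with
$$\ell\,2^F4^{(F-H)/d}\le N.$$
Since $S\le N/\log^4N$, we have $H+3\le F\le\ell$.

**Step 1: the prior.** Put $\rho=(1-1/\ell)/2$. Embed strings $b\in\{0,1\}^F$ in the cube by
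$$\phi(b)_i=\tfrac12\sum_{j\ge0:\ jd+i\le F}\rho^jb_{jd+i},\qquad i=1,\dots,d.$$
If two strings first differ at bit $jd+i$, their images differ in coordinate $i$ by at least $\frac12\rho^j(1-\frac\rho{1-\rho})\ge2^{-j}/(6\ell)$. Thus
$$b,b'\text{ differ within the first }h+1\text{ bits}\ \Longrightarrow\ \|\phi(b)-\phi(b')\|\ge2^{-h/d}/(6\ell).\tag{5}$$

For each $c\in\{0,1\}^H$, independently draw an *anchor* $a_c$, a uniform extension of $c$ to $F$ bits. Write $a$ for the collection of anchors.

Each datapoint independently draws a *level* $h\in\{H,\dots,F\}$ with probability $w_h$, where
$$Nw_h=\zeta\,2^F4^{(h-H)/d}\quad(H\le h<F),\qquad\zeta=1/200.$$
Level $F$ takes the remaining probability, which is positive by the choice of $F$. The datapoint then draws a uniform $c$, copies the first $h$ bits of $a_c$, and draws its other bits uniformly. Its value is the image of this string under $\phi$. At level $H$, the string is uniform and independent of $a$.

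**Step 2: accuracy for the sum implies accuracy for individuals.** Let $b_i$ and $h_i$ be the string and level visited at step $i$. Given $a$, the strings are i.i.d. with some law $P_a$. Their joint density with the transcript is $\prod_iP_a(b_i)R_i(Y_i\mid Z_i,\phi(b_i))$. So they are independent given $G=(Y,a)$, and the conditional law of $b_i$ depends only on $(a,Z_i,Y_i)$. Lemma B.1 applies, with
$$V=\sum_i\mathbb E\|\phi(b_i)-\mathbb E[\phi(b_i)\mid G]\|^2.$$

Let $\hat b_i$ be a string whose image is nearest to $\mathbb E[\phi(b_i)\mid G]$. By (5) and Markov's inequality, for $H\le h<F$,
$$\mathbb E\,\#\{i:\hat b_i\text{ errs within the first }h+1\text{ bits}\}\le144\ell^24^{h/d}V=\beta Nw_h,\tag{6}$$
where $\beta=144\ell^24^{H/d}V/(\zeta2^F)$. Suppose, for a contradiction, that $\beta\le1/(100\ell)$.

**Step 3: small memory extends the accuracy away from the anchors.** Fix a step $i$, a state $z$ and a prefix $u$ of length $h$, where $H\le h<F$. Draw a uniform extension of $u$ and generate its message in state $z$. Let $\psi_i(z,u,\cdot)$ be the optimal rule for guessing bit $h+1$ from this message, and let $e_i(z,u)$ be its error probability.

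Given $a$, $Z_i$, $h_i=h$ and the datapoint's choice of $c$, the string $b_i$ is a uniform extension of $a_c[1..h]$. Bit $h+1$ of $\hat b_i$ is then one possible guessing rule. Let $\tau$ be a uniform step and $c$ a uniform prefix, both independent of everything else. By (6),
$$\mathbb E\,e_\tau(Z_\tau,a_c[1..h])\le\beta.$$

The anchors are independent, so $\sum_cI(a_c;Z_i)\le I(a;Z_i)\le S$ for every $i$. Let $U$ be a uniform string independent of the state. By Pinsker's and Jensen's inequalities, for uniform $c$ the total variation distance between $(a_c,Z_i)$ and $(U,Z_i)$ is at most $\sqrt{S/(2m)}\le1/(10\ell)$. Therefore
$$\mathbb E\,e_\tau(Z_\tau,U[1..h])\le\beta+1/(10\ell).\tag{7}$$

Define $\tilde b_i$ by taking the first $H$ bits of $\hat b_i$ and extending them one bit at a time with $\psi_i(Z_i,\cdot,Y_i)$. Given $h_\tau=H$, the string $b_\tau$ is uniform and independent of $(\tau,Z_\tau)$. A union bound over the first incorrect bit, using (6) and (7), gives
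$$\Pr[\tilde b_\tau\ne b_\tau\mid h_\tau=H]\le\ell\beta+0.1\le0.11.\tag{8}$$

**Step 4: the attack.** Call a string *stray* if its first $H+3$ bits differ from those of the anchor with the same first $H$ bits. From $(Y,a)$, form the list
$$\mathcal L=\{\tilde b_i:\hat b_i\text{ is stray}\}.$$
If $\hat b_i$ is stray, then either $h_i<H+3$ or $\hat b_i$ errs within its first $H+3$ bits. By (6),
$$\mathbb E|\mathcal L|\le\zeta2^F(1+4+16+16\beta)\le22\zeta2^F.$$

Given $h_\tau=H$, the string $b_\tau$ is stray with probability $7/8$. By (6), $\hat b_\tau$ errs within its first $H+3$ bits with conditional probability at most $16\beta\le0.02$. Together with (8), this gives
$$\Pr[b_\tau\in\mathcal L\mid h_\tau=H]\ge0.7.$$

By exchangeability, we may take $\tau$ to be the position of datapoint 1. Condition on that datapoint having level $H$, and replace it by a fresh draw from $P_a$. The list computed on the new dataset has the unconditional law of $\mathcal L$. It is also independent of the removed string, which is uniform. Applying privacy for each fixed $a$ and pair of datasets, and then averaging, gives
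$$0.7\le e^\epsilon\cdot22\zeta+\delta<0.55.$$
This is a contradiction.

**Conclusion.** We have $\beta>1/(100\ell)$, so $V\ge c\,\ell^{-3}2^Fm^{-2/d}$. Maximality of $F$ gives $2^F\ge c(Nm^{2/d}/\ell)^\alpha$, and $m\le100\ell^2S$. Lemma B.1 now yields
$$\mathcal R(1,S)\ge c\,\ell^{-7}\big(NS^{2/d}\big)^{-2/(d+2)}.\qquad∎$$

## D Proof of the lower bound in Thm. 4.2

In this section, set $K=12T$ and $\kappa=2^{-T-1}$. For $0\le j\le T$, set
$$k_j=\big\lfloor(N/2)^{\alpha^{T-j}}\big\rfloor,\qquad M_j=\prod_{l<j}(Kk_l),\qquad r_j=\frac13\Big(\frac{\kappa^2}{4M_j}\Big)^{1/d}.$$
Let $\nu$ be uniform on a finite grid in the cube. Choose the grid fine enough that every $\ell_\infty$ ball of radius $r_j$ has mass at most $(3r_j)^d$, for each $j$.

The *report* of a datapoint in epoch $t$ is the pair $w=(i,y)$ of its position and its message. Given its value $x$, its $T$ reports are independent, with densities $f_t(w\mid x)=R_{t,i}(y\mid x)/N$. Put
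$$\bar f_t(w)=\mathbb E_{x\sim\nu}f_t(w\mid x),\qquad \iota_t(w,x)=f_t(w\mid x)/\bar f_t(w).$$

**Step 1: privacy forces imitations.** Call $w$ *covered for $x$* if $f_t(w\mid x)\le KNf_t(w\mid0)$. On the all-zero dataset, each step produces a report that is not covered for $x$ with probability at most $1/(KN)$. So the transcript contains such a report with probability at most $T/K$.

On the neighbouring dataset $(x,0,\dots,0)$, this probability is at most $eT/K+\delta\le1/2$. Thus, for every $x$, all $T$ reports of $x$ are covered with probability at least $1/2$.

**Step 2: sorting the epochs.** Draw $x\sim\nu$ and its reports $w_1,\dots,w_T$. Sort the ratios $\iota_t(w_t,x)$ as $\iota_{(1)}\le\dots\le\iota_{(T)}$, and put $\iota_{(T+1)}=\infty$. Find the least $j\ge0$ with $\iota_{(j+1)}>Kk_j$, and select the $j$ epochs with the smallest ratios.

There are $2^T$ possible selections. So for some fixed set $A$, the probability that $A$ is selected and all reports are covered is at least $\kappa$. Write $k,M,r$ for $k_j,M_j,r_j$ with $j=|A|$.

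Call a report $w$ *rare for $x$* if it is covered for $x$ and $\iota_t(w,x)>Kk$. We have shown that
$$\Pr\Big[\prod_{t\in A}\iota_t(w_t,x)\le M,\ \text{ and }w_t\text{ is rare for }x\text{ for all }t\notin A\Big]\ge\kappa.\tag{9}$$
For every fixed report $w$, Markov's inequality gives
$$\nu\{x:w\text{ is rare for }x\}\le1/(Kk).\tag{10}$$

**Step 3: the prior and the side information.** Draw $x_1,\dots,x_k$ independently from $\nu$. Set the other $N-k$ datapoints, the *background*, to zero.

Reveal the orders and messages of the epochs in $A$. For each $u\le k$, draw a second value from the conditional law of $x_u$ given its reports in $A$. Reveal the true and second values in random order, as $(x_u^0,x_u^1)$, and write $x_u=x_u^{s_u}$. Given all this, the bits $s_u$ are independent and uniform.

Given only the orders, the pairs are independent and each $x_u^b$ has law $\nu$. Hence, for $v\ne u$, each $x_v^b$ has law $\nu$ and is independent of pair $u$.

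Now take an epoch $t\notin A$. Say that a report *belongs to* $(u,b)$ if it is rare for $x_u^b$ and is not rare for any member of another pair. A report can belong to at most two labels, and these have the same $u$. We mark the reports as follows.

- The report of datapoint $u\le k$ gets the label $(u,s_u)$ if it belongs to that label. Otherwise we *disclose* its sender $u$ and the bit $s_u$.
- A background report $w$ gets at most one label. It gets each label $(u,b)$ to which it belongs with probability $f_t(w\mid x_u^b)/(2KNf_t(w\mid0))$. This is at most $1/2$, because rare reports are covered.

Let $G$ consist of everything revealed earlier, the transcript, the labels and the disclosures.

**Step 4: the bits remain independent.** Fix an epoch $t\notin A$, and let $n_t(u,b)$ count its positions with label $(u,b)$. Given the bits and the positions of the first $k$ datapoints, the density of the messages and marks is a product over positions.

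An unmarked position holds a background datapoint, and its factor does not involve the bits. A disclosure fixes one position and one bit. A position $i$ with message $y$ and label $(u,b)$ contributes
$$\begin{cases}R_{t,i}(y\mid x_u^b)&\text{if it holds datapoint }u\text{ and }s_u=b,\\ R_{t,i}(y\mid x_u^b)/(2KN)&\text{if it holds a background datapoint,}\end{cases}$$
and zero otherwise.

Each undisclosed $u$ occupies exactly one position labelled $(u,s_u)$. All such choices have the same weight, and different $u$ choose from disjoint sets of positions. Summing over the choices, the likelihood of the undisclosed bits is proportional to $\prod_un_t(u,s_u)$.

The epochs outside $A$ are independent given the pairs and bits. Hence the bits are independent given $G$, and Lemma B.1 applies.

Call $u$ *ambiguous* if it is never disclosed and $n_t(u,0)=n_t(u,1)=1$ for all $t\notin A$. The bit of an ambiguous datapoint is uniform given $G$. Therefore
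$$V\ge\frac{r^2}4\sum_{u\le k}\Pr\big[u\text{ is ambiguous and }\|x_u^0-x_u^1\|_\infty>r\big].\tag{11}$$

**Step 5: ambiguity is likely enough.** Condition on all pairs and bits, and fix $t\notin A$. Let $p_i^b$ be the probability that the report of $x_u^b$ at position $i$ belongs to $(u,b)$. For $i\ne i'$, consider the following events in turn.

- Datapoint $u$ is at position $i$ and is labelled. This has probability $p_i^{s_u}/N$.
- Position $i'$ holds a background datapoint. This has conditional probability $(N-k)/(N-1)\ge1/2$.
- That datapoint gets the label $(u,1-s_u)$. This has conditional probability $p_{i'}^{1-s_u}/(2KN)$.
- No other position gets a label of $u$. This has conditional probability at least $1-1/K\ge1/2$.

So the condition for ambiguity holds in epoch $t$ with probability at least
$$\frac1{8K}\sum_{i\ne i'}\frac{p_i^0p_{i'}^1}{N^2}.$$

To interpret the sum, draw independent auxiliary reports $w_t^b\sim f_t(\cdot\mid x_u^b)$ for $t\notin A$ and $b\in\{0,1\}$. The sum is the probability that $w_t^0$ and $w_t^1$ have different positions and belong to $(u,0)$ and $(u,1)$, respectively.

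Multiply over the epochs and average over the other pairs. Given pair $u$ and the auxiliary reports, (10) bounds the probability that one of these reports is rare for a member of another pair by $2T\cdot2k/(Kk)=1/3$. Some epoch has equal positions with probability at most $T/N$. The probability in (11) is therefore at least
$$\tfrac23(8K)^{-T}(P-T/N),\tag{12}$$
where $P$ is the probability that $\|x_u^0-x_u^1\|_\infty>r$ and every $w_t^b$ is rare for $x_u^b$.

It remains to bound $P$. Let $w_A$ denote the reports of datapoint $u$ in $A$, with marginal density $\bar f_A$. Given $w_A$, the two values and their auxiliary reports are independent copies. By (9) and Jensen's inequality, both copies satisfy the event in (9) with probability at least $\kappa^2$.

The conditional density of $x_u^1$ with respect to $\nu$ is
$$x\mapsto\frac{\prod_{t\in A}\bar f_t(w_t)}{\bar f_A(w_A)}\ \prod_{t\in A}\iota_t(w_t,x).$$
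The first factor has expectation at most one. Hence the probability that $x_u^1$ satisfies the product bound in (9) and lies within $r$ of $x_u^0$ is at most $M(3r)^d=\kappa^2/4$. Thus $P\ge3\kappa^2/4$.

**Conclusion.** In the stated range of $T$, we have $T/N\le\kappa^2/4$. Combining (11), (12) and (3),
$$V\ge\frac{\kappa^2kr^2}{12(8K)^T}\ge(2T)^{-CT}\frac{k_j}{(k_0\cdots k_{j-1})^{2/d}}\ge\tfrac12(2T)^{-CT}(N/2)^{\alpha^T}.$$
Lemma B.1 gives the lower bound, after enlarging $C$.

For the last claim of the theorem, put $T^*=\log\log N/\log(1+2/d)$. At $T=\lceil T^*\rceil$ we have $N^{\alpha^T}\le e$, so the upper bound is at most $\log^2(N)/N$. If $T\le(1-\xi)T^*$ for a fixed $\xi>0$, then $N^{\alpha^T}\ge\exp((\log N)^\xi)$. This exceeds $(2T)^{CT}\log^2N$ for large $N$. ∎
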